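\documentclass[12pt, reqno]{article}
\usepackage{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cons}{Cons}

\begin{document}

\title{The smallest singular value of dense random combinatorial matrices with prescribed signs}
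\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Q_n$ be an $n\times n$ matrix with independent rows, each uniform among the $0/1$ vectors with $d$ ones, and let $\Xi$ be a deterministic sign matrix. For $p_0n\le d\le n/2$, where $p_0>0$ is fixed, we determine the typical order of the smallest singular value of the entrywise product $Q_n\circ\Xi$, for every $\Xi$. This order is at most
\[
\big(n-2d+\sqrt n\,\big)^{-1/2},
\]
and Hadamard matrices attain it. Consequently, the upper bound of order $n^{-1/2}$, known for random signs and for constant signs when $d=pn$ with fixed $p\le 1/2$, extends to all sign patterns if $p<1/2$, but not if $p=1/2$. At that density Hadamard signs give the order $n^{-1/4}$. For fixed $p\in(1/2,1)$ they give the order $\sqrt n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

For a real $n\times n$ matrix $A$, we write $s_1(A)\ge\dots\ge s_n(A)$ for its singular values. If $A$ is invertible, then $s_n(A)=1/\|A^{-1}\|$. An upper bound on $s_n(A)$ therefore limits how stably a linear system with matrix $A$ can be solved. We say that positive random variables $X_n$ have \emph{typical order} $x_n$ if $\liminf_n\Prob(x_n/t\le X_n\le tx_n)\to1$ as $t\to\infty$.

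For matrices with i.i.d.\ standardized entries, the typical order of $s_n$ is $n^{-1/2}$. This is due to Edelman \cite{Edelman} for Gaussian entries and to Rudelson and Vershynin \cite{RVlower,RVupper} for subgaussian ones. The upper bound was later strengthened by Nguyen and Vu \cite{NV}, Wei \cite{Wei} and Tatarko \cite{Tatarko}.

This paper concerns a model with dependent entries. Let $Q_n$ be the \emph{random combinatorial matrix}: its $n$ rows are independent, and each is uniform among the vectors in $\{0,1\}^n$ with $d$ ones. Given $\Xi\in\{-1,1\}^{n\times n}$, we consider the entrywise product $Q_n\circ\Xi$. Two choices of $\Xi$ have been studied. The unsigned model is $\Xi=\mathbf 1\mathbf 1^T$, and in the signed model $\Xi$ consists of independent random signs. Lower bounds of order $n^{-1/2}$ for these two models in the dense regime were obtained by Tran \cite{Tran} and K.~Yu \cite{Yu}, respectively. In the other direction, for $d=pn$ with fixed $p\in(0,1/2]$, the estimate
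\begin{equation}\label{eq:known}
\Prob\left(s_n(Q_n\circ\Xi)>\frac{\sqrt d}{\varepsilon^2n}\right)\le C_p\left(\varepsilon+\frac1{\sqrt d}\right),\qquad \varepsilon>0,
\end{equation}
was proved by Li, Litvak and T.~Yu \cite{LLY} for the unsigned model, and by Shi, Song, K.~Yu and T.~Yu \cite{SSYY} for the signed model. Related work treats random signs on a prescribed support \cite{Cook} and the ordinary product of $Q_n$ with a deterministic matrix \cite{SYY}.

Since \eqref{eq:known} holds for constant signs and for random signs, one may ask whether the signs matter at all. We show that \eqref{eq:known} holds for every $\Xi$ when $p<1/2$, and that this extension is false at the endpoint $p=1/2$. Both facts follow from a two-sided estimate valid for each $\Xi$. Put $\beta=(d-1)/(n-d)$, and let $\zeta=\zeta(\Xi,d)$ be the unique positive solution of
\begin{equation}\label{eq:zeta}
\frac1\zeta+\sum_{l=1}^n\frac1{\zeta+\beta s_l(\Xi)^2}=1 .
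\end{equation}

\begin{theorem}\label{thm:main}
For every $p_0\in(0,1/2]$ there are $C,c>0$, depending only on $p_0$, with the following property. Let $\max\{2,p_0n\}\le d\le n/2$, and let $\Xi\in\{-1,1\}^{n\times n}$ be deterministic. Then for all $t,\varepsilon>0$,
\begin{align}
\Prob\left(s_n(Q_n\circ\Xi)\ge \frac{t}{\sqrt\zeta}\right)&\le C\exp\big(-ct^{1/16}\big),\label{eq:upper}\\
\Prob\left(s_n(Q_n\circ\Xi)\le \frac{\varepsilon}{\sqrt\zeta}\right)&\le C\big(\varepsilon^c+n^{-1/4}\big).\label{eq:lower}
\end{align}
\end{theorem}

A sign matrix $H$ is a \emph{Hadamard matrix} if $HH^T=n\Id$. Such matrices exist, for instance, whenever $n$ is a power of two. They are the extremal sign patterns.

\begin{corollary}\label{cor:extremal}
Under the assumptions of Theorem \ref{thm:main}, every sign matrix $\Xi$ satisfies
\[
\Prob\left(s_n(Q_n\circ\Xi)\ge \frac{t}{(n-2d+\sqrt n\,)^{1/2}}\right)\le C\exp\big(-ct^{1/16}\big),\qquad t>0.
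\]
If $H$ is a Hadamard matrix of order $n$, then
\[
\Prob\left(s_n(Q_n\circ H)\le \frac{\varepsilon}{(n-2d+\sqrt n\,)^{1/2}}\right)\le C\big(\varepsilon^c+n^{-1/4}\big),\qquad\varepsilon>0.
\]
\end{corollary}

For a fixed density above $1/2$ the problem is easier, and the answer can be deduced from known universality results.

\begin{proposition}\label{prop:super}
Fix $p\in(1/2,1)$. There is $c_p>0$ such that, if $H_n$ are Hadamard matrices of orders $n\to\infty$ and $d/n\to p$, then $\Prob\big(s_n(Q_n\circ H_n)\ge c_p\sqrt n\big)\to1$.
\end{proposition}

We always have $s_n(Q_n\circ\Xi)\le\sqrt d$. Hence, for $d=pn$ with $p$ fixed, the typical order of $s_n(Q_n\circ H_n)$ is
\[
n^{-1/2}\ \text{ if } 0<p<\tfrac12,\qquad\quad n^{-1/4}\ \text{ if } p=\tfrac12,\qquad\quad n^{1/2}\ \text{ if } \tfrac12<p<1,
\]
and in each case no sign pattern gives a larger order.

\begin{remark}[Comparison with the signed and unsigned models]
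For fixed $p<1/2$, Corollary \ref{cor:extremal} implies \eqref{eq:known} for any deterministic $\Xi$, and for any random $\Xi$ independent of $Q_n$. It also removes the term $1/\sqrt d$ and replaces the polynomial tail by a stretched exponential one.

For $d=n/2$, the order $n^{-1/2}$ is exceeded only by patterns that are spectrally close to Hadamard matrices. More precisely, $\zeta=o(n)$ if and only if all but $o(n)$ singular values of $\Xi$ equal $(1+o(1))\sqrt n$. Indeed, with $y_l=(\zeta+\beta s_l(\Xi)^2)/n$, equation \eqref{eq:zeta} gives $\sum_l (y_l-1)^2/y_l=\zeta-2-n/\zeta$, which proves one implication. Conversely, for such singular values the left side of \eqref{eq:zeta}, evaluated at $\gamma n$, tends to $1/(1+\gamma)<1$ for each fixed $\gamma>0$.

We do not claim that the tails in Theorem \ref{thm:main} are optimal. For the two special models, the lower tail bounds of \cite{Tran,Yu} are sharper than \eqref{eq:lower}.
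\end{remark}

\begin{remark}[Comparison with shifted Gaussian matrices]
The matrix $Q_n\circ H$ is $pH$ plus noise with entries of variance $p(1-p)$. If the noise were Gaussian, a rotation and rescaling would give $z\Id+G/\sqrt n$, where $G$ is standard Gaussian and $z^2=p/(1-p)$. Thus $p=1/2$ corresponds to the edge of the circular law. Cipolloni, Erd\H os and Schr\"oder \cite{CES} proved lower tail bounds for this Gaussian model on the scale that appears in Corollary \ref{cor:extremal}. General deterministic shifts of Gaussian matrices were studied by Hu, Song and Wu \cite{HSW}, who also make use of a few auxiliary columns. These works rely on the Gaussian distribution. Here the noise is discrete, its entries are dependent, and its law varies with $\Xi$.
\end{remark}

\begin{remark}[Method]
Let $A$ be a normalized version of $Q_n\circ\Xi$. By Cramer's rule, $\|A^{-1}\|_{\HS}^2=\|\operatorname{adj}A\|_{\HS}^2/(\det A)^2$. We reveal the rows in random order and follow the conditional expectations of the numerator and the denominator. Their ratio starts at a value of order $\zeta$. The main estimate, Proposition \ref{prop:onerow}, shows that the two martingales have nearly the same relative increments, so that the ratio changes little. These conditional expectations depend only on the second moments of the hidden rows, a principle familiar from the work of Marcus, Spielman and Srivastava \cite{MSS}.
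\end{remark}

\subsection{Organization}
Section \ref{sec:prelim} collects concentration and anti-concentration estimates for the rows. Section \ref{sec:det} studies the conditional determinants. Theorem \ref{thm:main} is proved in Section \ref{sec:proof}, and Corollary \ref{cor:extremal} and Proposition \ref{prop:super} in Section \ref{sec:hadamard}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $e_i$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector and $\Id$ for an identity matrix. The Euclidean, operator and Hilbert--Schmidt norms are $\|\cdot\|_2$, $\|\cdot\|$ and $\|\cdot\|_{\HS}$, and $\preceq$ is the positive semidefinite order. For a random variable $X$ we put $\|X\|_{\psi_1}=\sup_{q\ge1}q^{-1}\|X\|_{L^q}$, and $\E[X;\mathcal E]$ is its integral over the event $\mathcal E$.

Except in the proof of Proposition \ref{prop:super}, the assumptions of Theorem \ref{thm:main} are in force. The letters $C,c,C_0,c_0,\dots$ denote positive constants depending only on $p_0$. The values of $C$ and $c$ may change from line to line.

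Let $\xi_i$ be the rows of $\Xi$, and set
\[
\sigma^2=\frac{d(n-d)}{n(n-1)}\in[p_0/2,1].
\]
For an integer $k\ge0$, let $A_k$ be the $n\times(n+k)$ matrix obtained by appending $k$ columns of independent uniform signs to $\sigma^{-1}Q_n\circ\Xi$. We take these columns from one infinite sequence, so $A_k$ is a submatrix of $A_{k'}$ for $k<k'$. When $k$ is fixed, we write $A=A_k$, denote its rows by $a_i$, and put
\[
b_i=(\sqrt\beta\,\xi_i,0)\in\R^{n+k}.
\]

\subsection{Concentration}

A random vector $y$ has the \emph{convex concentration property} with constant $K$ if
\[
\Prob(|f(y)-\E f(y)|\ge t)\le 2e^{-t^2/K^2}
\]
for all convex $1$-Lipschitz $f$ and all $t>0$. By results of Talagrand, this holds with an absolute constant for a vector of independent signs and for a row of $Q_n$; see \cite{ACW} and the remarks after Definition 2.2 in \cite{Adamczak}. For centered $y$ with this property, Adamczak's inequality \cite[Theorem 2.3]{Adamczak} implies that, for every matrix $F$,
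\begin{equation}\label{eq:HW}
\|y^TFy-\E\, y^TFy\|_{\psi_1}\le CK^2\|F\|_{\HS}.
\end{equation}

\begin{lemma}\label{lem:rows}
For every $k\ge0$ and $i\in[n]$,
\[
\E\, a_ia_i^T=\Id+b_ib_i^T,\qquad \E\, a_i=(\kappa\xi_i,0),\qquad\text{where } \kappa^2=\beta+\tfrac1n\in[p_0/2,1].
\]
The vector $a_i-\E a_i$ is subgaussian with constant $C$, and every symmetric matrix $F$ satisfies
\[
\|a_i^TFa_i-\E\, a_i^TFa_i\|_{\psi_1}^2\le C\big(\|F\|_{\HS}^2+\|Fb_i\|_2^2\big).
\]
\end{lemma}

\begin{proof}
A row $q$ of $Q_n$ has $\E q=\frac dn\mathbf 1$ and $\E qq^T=\sigma^2(\Id+\beta\mathbf 1\mathbf 1^T)$. This gives the moment formulas. Write $a_i-\E a_i=(y,y')\in\R^n\times\R^k$. The two blocks are independent and have the convex concentration property with constant $C$, so $(y,y')$ is subgaussian.

Expand $a_i^TFa_i$ around $\E a_i$. Since $\kappa^2\le2\beta$, the linear term has $\psi_1$ norm at most $C\|Fb_i\|_2$. The terms quadratic in $y$ or in $y'$ are covered by \eqref{eq:HW}. For the off-diagonal block $F_{12}$, the inequalities of Khintchine and Minkowski give, for $q\ge 2$,
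\[
\|y^TF_{12}y'\|_{L^q}\le\sqrt q\,\big\|\,\|F_{12}^Ty\|_2\big\|_{L^q}\le Cq\|F\|_{\HS}.\qedhere
\]
\end{proof}

We also use two standard facts about a probability density $\pi=e^{-\Psi}$ on $(0,\infty)$ with $\Psi$ smooth and convex. First, $\E_\pi z^2\le C(\E_\pi z)^2$. Second, if $\Psi''>0$, the Brascamp--Lieb inequality \cite{BL} states that
\begin{equation}\label{eq:BL}
\Var_\pi f\le \E_\pi\big[(f')^2/\Psi''\big]
\end{equation}
for bounded locally Lipschitz $f$. Summing over coordinates extends \eqref{eq:BL} to functions with values in a Euclidean space.

\subsection{Almost-constant vectors}

In this subsection and the next, $k=0$. The following notion is standard for combinatorial models; see \cite{Cook,Tran,LLY,SSYY}.

\begin{definition}
For $\delta\in(0,1)$, let $\Cons(\delta)$ be the set of unit vectors $v\in\R^n$ for which there is $\lambda\in\R$ such that at most $\delta n$ coordinates satisfy $|v_l-\lambda|>\delta/\sqrt n$.
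\end{definition}

Since $\ip{a_j}{\xi_j}$ is deterministic, each row has its own exceptional direction. We exclude all of them at once.

\begin{lemma}\label{lem:kernel}
There is $\delta\in(0,p_0]$, depending only on $p_0$, such that the following holds. Let $A'$ consist of a fixed set of $\lceil n/2\rceil$ rows of $A_0$. With probability at least $1-Ce^{-cn}$, every unit vector $v\in\ker A'$ satisfies $v\circ\xi_j\notin\Cons(\delta)$ for all $j\in[n]$.
\end{lemma}

\begin{proof}
We may assume that $n$ is large. Write $A'=\bar A+Y$ with $\bar A=\E A'$. The rows of $Y$ are independent, centered and subgaussian. By the usual net argument, $\|Y\|\le C_0\sqrt n$ with probability at least $1-2e^{-n}$. On this event, a unit vector $v\in\ker A'$ violating the conclusion belongs to the deterministic set
\[
V=\big\{v:\ \|\bar Av\|_2\le C_0\sqrt n,\ \ v\circ\xi_j\in\Cons(\delta)\text{ for some }j\big\}.
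\]
Each $v\in V$ is within distance $\delta$ of a subspace spanned by one $\xi_j$ and $\lfloor\delta n\rfloor$ coordinate vectors. Hence there is a $4\delta$-net $\mathcal N\subset V$ with
\[
|\mathcal N|\le n\binom{n}{\lfloor\delta n\rfloor}(3/\delta)^{\delta n+1}.
\]
Since $\|\bar A\|_{\HS}\le n$, at most $n/4$ singular values of $\bar A$ exceed $2\sqrt n$. So there is an orthogonal projection $\Pi$ of rank at least $n/4$ with $\|\Pi\bar A\|\le2\sqrt n$.

Fix $v\in V$. The coordinates of $Yv$ are independent, centered and subgaussian, with variances $1-\ip{\xi_i}{v}^2/n$. Therefore
\[
\E\|\Pi Yv\|_2^2\ge\frac n4-\frac{\|\bar Av\|_2^2}{\kappa^2n}\ge\frac n4-C.
\]
By the Hanson--Wright inequality \cite{RVHW} and Hoeffding's inequality, with probability at least $1-4e^{-c_0n}$ we have $\|\Pi Yv\|_2^2\ge n/5$ and $2|\ip{\Pi\bar Av}{Yv}|\le n/20$. In that case $\|\Pi A'v\|_2\ge\sqrt n/3$.

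The constant $c_0$ does not depend on $\delta$. Choose $\delta$ so small that $|\mathcal N|\le e^{c_0n/2}$ for large $n$ and $4\delta(C_0+2)<1/3$. A union bound over $\mathcal N$, together with $\|\Pi A'\|\le(C_0+2)\sqrt n$, shows that with the required probability $A'$ vanishes nowhere on $V$.
\end{proof}

\subsection{Anti-concentration}

We keep the constant $\delta$ of Lemma \ref{lem:kernel}. The last step of the next proof is the averaging argument of \cite[Proposition 2.2]{RVupper}.

\begin{lemma}\label{lem:smallball}
Let $j\in[n]$, and let $F\succeq0$ satisfy $\E\, a_j^TFa_j=1$. Suppose that $v\circ\xi_j\notin\Cons(\delta)$ for every unit vector $v$ in the range of $F$. Then
\[
\Prob(a_j^TFa_j\le x)\le C\big(x^{1/4}+n^{-1/2}\big),\qquad x\ge0.
\]
\end{lemma}

\begin{proof}
Again we may assume that $n$ is large. Fix a unit vector $v$ in the range of $F$, and put $v'=v\circ\xi_j$. Generate row $j$ of $Q_n$ by drawing $d$ disjoint random pairs of indices and selecting one index from each pair with a fair coin. Call a pair $\{l,l'\}$ separated if $|v'_l-v'_{l'}|>\delta/\sqrt n$. Given the earlier pairs, each of the first $\lfloor\delta n/4\rfloor$ pairs is separated with probability at least $\delta/2$. So there are at least $cn$ separated pairs with probability at least $1-e^{-cn}$.

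The Erd\H os--Littlewood--Offord inequality \cite{Erdos} says that a sum of $m$ independent signs with coefficients of modulus at least $\rho$ lies in a given interval of length $\ell$ with probability at most $C(1+\ell/\rho)/\sqrt m$. Conditioning on the pairs, we obtain
\[
\Prob(|\ip{a_j}{v}|\le y)\le C(y+n^{-1/2}),\qquad y\ge0.
\]
Let $s^2=\E\ip{a_j}{v}^2$. We claim that
\begin{equation}\label{eq:LO}
\Prob(|\ip{a_j}{v}|\le ys)\le C(\sqrt y+n^{-1/2}),\qquad y\ge 0.
\end{equation}
We may assume $0<y\le1/4$. If $s\le y^{-1/2}$, this follows from the previous bound. Otherwise $s>2$. Since $\ip{a_j}{v}$ has variance at most $1$, its mean has modulus at least $s/2$, and Chebyshev's inequality bounds the probability by $16/s^2\le16y$.

Diagonalizing $F$ gives $a_j^TFa_j=\sum_l\lambda_lX_l^2$, where $\lambda_l\ge0$, $\sum_l\lambda_l=1$, and each $X_l$ has the form $\ip{a_j}{v}/s$. If this sum is at most $x$, then the indices with $X_l^2\le2x$ carry weight at least $1/2$. Markov's inequality and \eqref{eq:LO} finish the proof.
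\end{proof}

\section{Conditional determinant estimates}\label{sec:det}

Throughout this section $k\ge0$ is fixed and $A=A_k$. No constant depends on $k$.

\subsection{An integral formula}

A \emph{state} consists of a set $S\subset[n]$ of \emph{hidden} rows and of values for the \emph{revealed} rows $a_i$, $i\notin S$. Let $N$ be the expectation of $\det(AA^T)$ over the hidden rows. Let $M$ be the matrix with rows $a_i$ for $i\notin S$ and $b_i$ for $i\in S$. Let $\Delta_S$ be the diagonal matrix whose diagonal is the indicator of $S$.

\begin{lemma}\label{lem:integral}
In every state,
\[
N=\frac1{k!}\int_0^\infty z^ke^{-z}\det(MM^T+z\Delta_S)\,dz .
\]
\end{lemma}

\begin{proof}
The Gram determinant is a quadratic form in each row. By Lemma \ref{lem:rows}, $\E a_ja_j^T=b_jb_j^T+\E gg^T$ for a standard Gaussian vector $g$. Hence $N$ is the sum, over $J\subset S$, of the expected Gram determinant of $M$ with the rows in $J$ replaced by independent Gaussian vectors.

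Let $G_J$ be the Gram determinant of the rows of $M$ outside $J$. Adding the Gaussian rows one by one shows that the term indexed by $J$ equals $(k+1)\cdots(k+|J|)\,G_J$. The lemma follows, since $\det(MM^T+z\Delta_S)=\sum_{J\subset S}z^{|J|}G_J$.
\end{proof}

A state is \emph{regular} if its revealed rows are linearly independent. Equivalently, $N>0$, or $MM^T+z\Delta_S$ is positive definite for $z>0$. In a regular state, define the following functions of $z>0$:
\[
\pi=\frac{z^ke^{-z}\det(MM^T+z\Delta_S)}{k!\,N},\quad W=(MM^T+z\Delta_S)^{-1},\quad w_i=W_{ii},\quad R=\Id-M^TWM .
\]
Thus $\pi$ is a probability density. Since $W'=-W\Delta_SW$ and $0\preceq zW\Delta_SW\preceq W$,
\begin{equation}\label{eq:monotone}
w_i\text{ is nonincreasing and } zw_i\text{ is nondecreasing, for every }i.
\end{equation}

Let $P$ be the projection onto the orthogonal complement of the revealed rows. It has rank $k+|S|$. Let $B$ be the matrix with rows $Pb_j$, $j\in S$, and let $\mu_l$ be the eigenvalues of $BB^T$. Taking a Schur complement shows that $\det(MM^T+z\Delta_S)$ is a constant multiple of $\det(BB^T+z\Id)$. It also shows that the $S\times S$ block of $W$ is $(BB^T+z\Id)^{-1}$ and that $R=P-B^T(BB^T+z\Id)^{-1}B$. Put
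\[
\tau=\sum_l\frac z{z+\mu_l}=z\sum_{j\in S}w_j,\qquad \tau_2=\sum_l\Big(\frac z{z+\mu_l}\Big)^2,\qquad \varphi=\frac{k+\tau}z .
\]
Then $\tau$ is concave and nondecreasing, $\varphi$ is nonincreasing, $zw_j\le1$ for $j\in S$, and $\sum_{j\in S}(zw_j)^2\le\tau_2\le\tau$. Moreover,
\begin{gather}
0\preceq R\preceq P,\qquad \tr R=k+\tau,\qquad \|R\|_{\HS}^2=k+\tau_2,\qquad zR'=R-R^2,\label{eq:R}\\
\pi'=(\varphi-1)\pi,\qquad -(\log\pi)''=\frac{k+\tau_2}{z^2}.\label{eq:pi}
\end{gather}

Deleting row $i$, hidden or revealed, gives a regular state of a matrix with $n-1$ rows, whose number of columns exceeds its number of rows by $k+1$. The number of rows plays no role in this subsection or the next, so their statements apply to the new state with $k+1$ in place of $k$. We mark its objects with the superscript $(i)$.

The deletion multiplies $\det(MM^T+z\Delta_S)$ by $w_i$. Hence $\tau^{(i)}=\tau+zw_i'/w_i$, and
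\begin{equation}\label{eq:delete}
u_i:=\E_\pi[zw_i]=(k+1)\frac{N^{(i)}}N,\qquad \pi^{(i)}=f_i\pi\ \text{ with } f_i:=\frac{zw_i}{u_i},\qquad \tau-1\le\tau^{(i)}\le\tau .
\end{equation}
The matrix $W^{(i)}$, padded with zeros, equals $W-We_ie_i^TW/w_i$. Therefore
\begin{equation}\label{eq:rankone}
w_j^{(i)}\le w_j,\qquad R^{(i)}=R+h_ih_i^T\ \text{ with } h_i:=w_i^{-1/2}M^TWe_i,\qquad \|h_i\|_2\le1,
\end{equation}
where the last bound follows from $0\preceq R\preceq R^{(i)}\preceq\Id$. Finally, we set
\[
D=\sum_{j\in S}u_j=\E_\pi\tau,\qquad \Lambda=k+1+D .
\]

\begin{lemma}\label{lem:pi}
In a regular state, let $z_*$ be the unique positive solution of $z=k+1+\tau(z)$. Then:
\begin{enumerate}
\item $\Lambda\le z_*$ and $\tau(z_*)/6\le D\le\tau(z_*)$;
\item $\E_\pi f_i^2\le C$ for every $i$;
\item $\E_\pi\varphi\le1$ and $\E_\pi[\tau/z]\le D/(k+1)$;
\item $\E_\pi[1+\varphi;\,z\le y]\le Cy/z_*$ whenever $1\le y\le z_*/2$.
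\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:pi}, $(\log\pi)'\ge\varphi(z_*)-1=-1/z_*$ on $(0,z_*]$. Comparing the values of $\pi$ on the two halves of this interval gives
\begin{equation}\label{eq:half}
\Prob_\pi(z\ge z_*/2)\ge\frac1{1+\sqrt e}>\frac13,\qquad \pi(z)\le\frac{2e}{z_*}\quad\text{for }z\le z_*/2 .
\end{equation}

(i) Integrating $(z\pi)'$ gives $\E_\pi z=\Lambda$. By Jensen's inequality, $\Lambda\le k+1+\tau(\Lambda)$. Since $(k+1+\tau(z))/z$ is strictly decreasing, this means $\Lambda\le z_*$, that is, $D\le\tau(z_*)$. By \eqref{eq:monotone} and \eqref{eq:half}, $u_i\ge z_*w_i(z_*)/6$ for every $i$. Summing over $i\in S$ gives the lower bound on $D$.

(ii) The bound on $u_i$ and \eqref{eq:monotone} give $f_i\le6\max\{1,z/z_*\}$. Since $\pi$ is log-concave, $\E_\pi z^2\le C\Lambda^2\le Cz_*^2$.

(iii) By \eqref{eq:pi}, $\E_\pi\varphi=1-\pi(0+)\le1$. Next, write $\pi=\sum_lp_lz^{k+l}e^{-z}/(k+l)!$ with $p_l\ge0$. Then $\tau\pi=\sum_llp_lz^{k+l}e^{-z}/(k+l)!$. So $D=\sum_llp_l$ and $\E_\pi[\tau/z]=\sum_{l\ge1}lp_l/(k+l)$.

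(iv) By \eqref{eq:pi}, the left side is at most $\pi(y)+2\int_0^y\pi$. Now apply \eqref{eq:half}.
\end{proof}

\subsection{Revealing one row}

Fix a regular state and $j\in S$. Revealing row $j$ multiplies $N$ by a random factor $1+Z_j$, and it multiplies $N^{(i)}$ by a factor $1+Z_j^{(i)}$. The variables $Z_j$ and $Z_j^{(i)}$ are centered functions of $a_j$, and $Z_j^{(j)}=0$. Put $\bar w_j=\E_\pi w_j$.

\begin{proposition}\label{prop:onerow}
In every regular state and for every $i\in[n]$:
\begin{enumerate}
\item $\|Z_j\|_{\psi_1}^2+\|Z_j^{(i)}\|_{\psi_1}^2\le C\bar w_j$ for all $j\in S$;
\item $\sum_{j\in S}\bar w_j\le\min\{1,D/(k+1)\}$, and $\bar w_j\le C\Lambda^{-1/2}$ for all $j\in S$;
\item $\sum_{j\in S}\|Z_j^{(i)}-Z_j\|_{\psi_1}^2\le C\Lambda^{-1/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
By the Schur complement formula, revealing row $j$ multiplies $\det(MM^T+z\Delta_S)$ by $a_j^TK_j(z)a_j$, where
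\[
K_j=w_jR^{(j)}=w_jR+g_jg_j^T,\qquad g_j:=M^TWe_j=\frac{Rb_j}z=B^T(BB^T+z\Id)^{-1}e_j .
\]
These formulas and \eqref{eq:rankone} give
\begin{equation}\label{eq:g}
\ip{g_j}{b_j}=1-zw_j,\qquad K_jb_j=g_j,\qquad \|g_j\|_2^2\le w_j .
\end{equation}
By Lemma \ref{lem:integral},
\begin{equation}\label{eq:Z}
1+Z_j=a_j^T\bar K_ja_j,\qquad\text{where }\ \bar K_j:=\E_\pi K_j\ \text{ satisfies }\ 0\preceq\bar K_j\preceq\bar w_jP .
\end{equation}

(i) Since $\E Z_j=0$, we have $\tr\bar K_j+b_j^T\bar K_jb_j=1$. Together with $\bar K_j^2\preceq\bar w_j\bar K_j$, this gives $\|\bar K_j\|_{\HS}^2+\|\bar K_jb_j\|_2^2\le\bar w_j$. Lemma \ref{lem:rows} then bounds $Z_j$. For $j\ne i$, the same argument bounds $\|Z_j^{(i)}\|_{\psi_1}^2$ by $C\bar w_j^{(i)}$. Finally, $\bar w_j^{(i)}\le\E_\pi[f_iw_j]\le\bar w_j$, because $f_i$ is nondecreasing with mean $1$ and $w_j$ is nonincreasing.

(ii) The first claim is Lemma \ref{lem:pi}(iii). With (i), it implies all remaining claims when $z_*<4$. From now on let $z_*\ge4$, and put $y=\sqrt{z_*}$, so that $1\le y\le z_*/2$ and $y\ge\Lambda^{1/2}$. For $j\in S$ we have $w_j\le\min\{1/z,\varphi\}$. Lemma \ref{lem:pi}(iv) gives
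\[
\bar w_j\le\frac1y+\E_\pi[\varphi;\,z\le y]\le\frac Cy .
\]

(iii) The term $j=i$, if present, is controlled by (i) and (ii). Let $S'=S\setminus\{i\}$, which we may assume nonempty. On tuples $F=(F_j)_{j\in S'}$ of symmetric matrices, consider the Euclidean norm
\[
\|F\|_*^2=\sum_{j\in S'}\big(\|F_j\|_{\HS}^2+\|F_jb_j\|_2^2\big).
\]
Write $K=(K_j)_{j\in S'}$ and $K^{(i)}=(K^{(i)}_j)_{j\in S'}$. By Lemma \ref{lem:rows}, it suffices to show that
\begin{equation}\label{eq:goal}
\big\|\E_{\pi^{(i)}}K^{(i)}-\E_\pi K\big\|_*\le Cy^{-1/2}.
\end{equation}

\emph{Step 1: small values of $z$.} We have $\|K_j\|\le w_j$ and $\tr K_j\le w_j(k+\tau)+w_j\le2\varphi$. By \eqref{eq:g}, $\|K\|_*^2\le(1+2\varphi)\sum_{j\in S} w_j\le(1+2\varphi)^2$. Let $\widehat K(z)=K(\max\{z,y\})$. Since $\varphi$ is nonincreasing, Lemma \ref{lem:pi}(iv) gives
\[
\E_\pi\|K-\widehat K\|_*\le2\,\E_\pi[1+2\varphi;\,z\le y]\le C/y .
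\]
By \eqref{eq:delete}, $z_*^{(i)}\ge z_*$. So the same bound holds for $K^{(i)}$ and $\widehat K^{(i)}(z)=K^{(i)}(\max\{z,y\})$ under $\pi^{(i)}$. It remains to estimate the two terms in
\[
\E_{\pi^{(i)}}\widehat K^{(i)}-\E_\pi\widehat K=\E_\pi\big[f_i(\widehat K^{(i)}-\widehat K)\big]+\E_\pi\big[f_i(\widehat K-\E_\pi\widehat K)\big].
\]
By the Cauchy--Schwarz inequality and Lemma \ref{lem:pi}(ii), it is enough to prove that
\begin{equation}\label{eq:two}
\E_\pi\|\widehat K^{(i)}-\widehat K\|_*^2\le\frac Cy\qquad\text{and}\qquad \E_\pi\|\widehat K-\E_\pi\widehat K\|_*^2\le\frac Cy .
\end{equation}

\emph{Step 2: deleting a row at fixed $z$.} For $j\in S'$ put $\omega_j=w_j-w_j^{(i)}\ge0$. By \eqref{eq:delete}, $\sum_{j\in S'}\omega_j\le(\tau-\tau^{(i)})/z\le1/z$. By \eqref{eq:rankone}, $g_j^{(i)}-g_j=\ip{h_i}{b_j}h_i/z$, and so \eqref{eq:g} gives
\[
\|g_j^{(i)}-g_j\|_2^2\le\frac{\ip{h_i}{b_j}^2}{z^2}=\frac{\ip{g_j^{(i)}-g_j}{b_j}}z=\omega_j .
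\]
With $R^{(ij)}$ referring to the deletion of both rows, we also have
\[
K_j^{(i)}-K_j=w_j^{(i)}\big(R^{(ij)}-R^{(j)}\big)-\omega_jR^{(j)} .
\]
Here $\|R^{(ij)}-R^{(j)}\|_{\HS}\le1$ by \eqref{eq:rankone}, and $\|R^{(j)}\|_{\HS}^2\le\tr R^{(j)}\le k+1+\tau$. Thus, for $z\ge1$,
\[
\|K^{(i)}-K\|_*^2\le\frac1z+\frac{2\tau}{z^2}+\frac{2(k+1+\tau)}{z^2}\le\frac{3+4\varphi}z .
\]
Consequently $\|\widehat K^{(i)}-\widehat K\|_*^2\le(3+4\varphi)/y$ for all $z>0$. The first bound in \eqref{eq:two} follows from $\E_\pi\varphi\le1$.

\emph{Step 3: dependence on $z$.} By \eqref{eq:monotone} and \eqref{eq:R}, $\|K_j'\|_{\HS}\le2z^{-1}w_j\|R^{(j)}\|_{\HS}$. By \eqref{eq:rankone}, $\|R^{(j)}\|_{\HS}^2\le2(k+1+\tau_2)$. Hence
\[
\sum_{j\in S}\|K_j'\|_{\HS}^2\le\frac{8\tau_2(k+1+\tau_2)}{z^4},\qquad \sum_{j\in S}\|g_j'\|_2^2=\sum_l\frac{\mu_l}{(z+\mu_l)^4}\le\frac{\tau_2}{z^3}.
\]
We divide these bounds by $-(\log\pi)''=(k+\tau_2)/z^2>0$ and apply \eqref{eq:BL} to $\widehat K$. Using Lemma \ref{lem:pi}(iii), we get
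\[
\E_\pi\|\widehat K-\E_\pi\widehat K\|_*^2\le\E_\pi\Big[\frac{8(1+\tau_2)}{z^2}+\frac1z;\ z\ge y\Big]\le\frac{9+8\,\E_\pi\varphi}y\le\frac{17}y .
\]
This proves \eqref{eq:two}, and hence \eqref{eq:goal}.
\end{proof}

\subsection{Revealing the rows in random order}

We now reveal the hidden rows one at a time, in a uniformly random order independent of $A$. Time $m$ is the number of revealed rows. We write $S_m,N_m,u_{i,m},D_m,\Lambda_m$ for the quantities attached to the state at time $m$, and $\E_m,\Prob_m$ for conditioning on the history up to that time. Note that $N_m$ and $N_m^{(i)}$ are nonnegative martingales.

For a fixed nonempty set $I\subset[n]$, put $U_m=\sum_{i\in I}u_{i,m}$. By \eqref{eq:delete}, if $I=[n]$ and $N_n>0$, then
\begin{equation}\label{eq:ends}
U_0=D_0,\qquad U_n=(k+1)\tr(AA^T)^{-1}.
\end{equation}
For $m<n$, the error made in the next step will be measured by
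\[
\eta_m=\frac1{n-m}\min\Big\{\frac{D_m}{k+1},\ \Lambda_m^{-1/4}\Big\}\in[0,1],
\]
with $\eta_m=0$ if $N_m=0$.

Suppose that $m<n$ and $N_m>0$. For $j\in S_m$ put $\widetilde Z_j=\sum_{i\in I}(u_{i,m}/U_m)Z_j^{(i)}$. Let $Z$ and $\widetilde Z$ be the values of $Z_j$ and $\widetilde Z_j$ for the row $j$ revealed next. Then $N_{m+1}=(1+Z)N_m$, and if this is positive,
\[
\frac{U_{m+1}}{U_m}=\frac{1+\widetilde Z}{1+Z}.
\]
We call the step \emph{small} if $|Z|\le1/2$ and $|\widetilde Z|\le1/2$, and \emph{large} otherwise.

\begin{lemma}\label{lem:step}
Let $m<n$ and $N_m>0$. Then:
\begin{enumerate}
\item $\E_m[U_{m+1}/U_m;\,|Z|\le1/2]\le1+C\eta_m$;
\item $\E_m[D_{m+1};\,|Z|\le1/2]\le D_m\big(1-\frac1{n-m}+C\eta_m\big)$;
\item $\E_m[(U_{m+1}/U_m)^\theta;\text{ the step is small}]\le1+C\theta^2\eta_m$ whenever $1\le|\theta|\le c\Lambda_m^{1/4}$;
\item $\Prob_m(\text{the step is large})\le C\eta_m\exp(-c\Lambda_m^{1/4})$.
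\end{enumerate}
\end{lemma}

\begin{proof}
Put $x_j=\bar w_j^{1/2}$ and $y_j=\|\widetilde Z_j-Z_j\|_{\psi_1}$. By convexity, Proposition \ref{prop:onerow} remains true with $\widetilde Z_j$ in place of $Z_j^{(i)}$. In particular $y_j\le Cx_j\le C\Lambda_m^{-1/4}$. By the same proposition and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:xy}
\frac1{n-m}\sum_{j\in S_m}\big(x_jy_j+y_j^2+x_j^4\big)\le C\eta_m .
\end{equation}
In each part we first fix the next row $j$, and then average over $j$ using \eqref{eq:xy}.

(i) The variable $\widetilde Z_j-Z_j$ is centered, and $\big|(1+Z_j)^{-1}\mathbf 1_{\{|Z_j|\le1/2\}}-1\big|\le2|Z_j|$. Hence
\[
\E\Big[\frac{1+\widetilde Z_j}{1+Z_j};\ |Z_j|\le\frac12\Big]\le1+2\,\E\big[|\widetilde Z_j-Z_j|\,|Z_j|\big]\le1+Cx_jy_j .
\]

(ii) We have $D_{m+1}=\sum_{i\in S_m\setminus\{j\}}u_{i,m+1}$. Apply the last display with $I=\{i\}$ for each $i\in S_m$, and note that $i$ is omitted from the sum with probability $1/(n-m)$.

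(iii) Let $\ell$ be the $C^1$ function that equals $\log(1+x)$ on $[-1/2,1/2]$ and is affine on each of the two remaining half-lines. Then $|\ell'(x)|\le2$ and $|\ell'(x)-1|\le2|x|$. So $X=\ell(\widetilde Z_j)-\ell(Z_j)$ satisfies $\|X\|_{\psi_1}\le2y_j$ and $|\E X|\le Cx_jy_j$. From $e^x\le1+x+x^2e^{|x|}$ we get
\[
\E e^{\theta X}\le1+C|\theta|x_jy_j+C\theta^2y_j^2,
\]
provided that $|\theta|y_j$ is below a small constant. On a small step, $e^{X}=U_{m+1}/U_m$.

(iv) Given $j$, the probability is at most $4e^{-c/x_j}\le Cx_j^4e^{-c/(2x_j)}$.
\end{proof}

\begin{proposition}\label{prop:stable}
There is $L_0$, depending only on $p_0$, such that the following holds for all $L\ge L_0$ and all nonempty $I\subset[n]$. Start from any regular state at time $s$, and let $\nu$ be the first time $m\ge s$ at which $m=n$, $N_m=0$ or $\Lambda_m<L$. Then, with probability at least $1-C\exp(-cL^{1/16})$,
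\[
N_\nu>0,\qquad \frac12\le\frac{U_\nu}{U_s}\le2,\qquad \sum_{s\le m<\nu}\eta_m\le1 .
\]
\end{proposition}

\begin{proof}
Let $\nu'$ be the minimum of $\nu$ and the time just after the first large step. Put $T'=\sum_{s\le m<\nu'}\eta_m$. We first bound $T'$ using the concave increasing function $\chi(x)=1-(1+x)^{-1/8}$. For $s\le m<\nu'$,
\begin{equation}\label{eq:clock}
(n-m)\eta_m\le CL^{-1/8}D_m\chi'(D_m).
\end{equation}
Indeed, if $D_m\le1$, then $k+1\ge L/2$ and the left side is at most $2D_m/L$. If $D_m>1$, it is at most $\Lambda_m^{-1/4}\le L^{-1/8}D_m^{-1/8}$.

Let $V_m=\chi(D_m)$ for $m<\nu'$, and $V_m=0$ afterwards. For $m<\nu'$ we have $(n-m)\eta_m\le L^{-1/4}$. So for large $L_0$, the bound in Lemma \ref{lem:step}(ii) is at most $D_m(1-\frac1{2(n-m)})$. By concavity and \eqref{eq:clock},
\[
\E_mV_{m+1}\le V_m-\frac{D_m\chi'(D_m)}{2(n-m)}\le V_m-cL^{1/8}\eta_m\qquad\text{for }m<\nu'.
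\]
Since $0\le V_m\le1$, it follows that $\E_m\sum_{m\le l<\nu'}\eta_l\le b:=CL^{-1/8}$ for every $m\ge s$. As in Khas'minskii's lemma, we expand $(T')^q$ into ordered products and condition successively. This gives $\E(T')^q\le q!\,b^q$ for all integers $q\ge1$, so $\E e^{T'/(2b)}\le2$. Hence
\[
\Prob\big(T'>L^{-1/16}\big)\le2\exp(-cL^{1/16}).
\]
By Lemma \ref{lem:step}(iv), a large step occurs by time $\nu$ with probability at most $C\exp(-cL^{1/4})\,\E T'$.

Let $\mathcal E$ be the event that all steps up to time $\nu$ are small and that $T'\le L^{-1/16}$. On $\mathcal E$ we have $\nu'=\nu$ and $N_\nu>0$. Take $\theta=\pm c_1L^{1/16}$, where $c_1$ is small and $L_0$ is large in terms of $c_1$. By Lemma \ref{lem:step}(iii), the process
\[
(U_m/U_s)^\theta\exp\Big(-C\theta^2\sum_{s\le l<m}\eta_l\Big),
\]
stopped at $\nu$ and set to zero after a large step, is a supermartingale. Markov's inequality, applied with both signs of $\theta$, gives
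\[
\Prob\big(\mathcal E\cap\{|\log(U_\nu/U_s)|>\log2\}\big)\le2\exp\big(-|\theta|\log2+C\theta^2L^{-1/16}\big)\le2\exp(-cL^{1/16}).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Since $Q_n\circ\Xi=\sigma A_0$, it suffices to prove both estimates for $s_n(A_0)$. We start from the state in which all rows are hidden. In this state, for every $k$,
\[
\tau(z)=\sum_{l=1}^n\frac z{z+\mu_l},\qquad \mu_l=\beta s_l(\Xi)^2,\qquad \frac1n\sum_{l=1}^n\mu_l=\beta n\le n .
\]
In this section $\tau$ always denotes this function. For $x\ge1$, let $\zeta_x$ be the positive solution of $z=x+\tau(z)$, and put $F(x)=\tau(\zeta_x)/x$. Then $\zeta_x$ increases with $x$, $\zeta_1=\zeta$ and $F(1)=\zeta-1$.

By convexity, $\tau(z)\ge nz/(z+\beta n)$, with equality if $\Xi$ is a Hadamard matrix. Solving the resulting quadratic inequality, we find
\begin{equation}\label{eq:zetamin}
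\zeta\ge\frac{g+\sqrt{g^2+4\beta n}}2,\qquad\text{where }\ g=1+(1-\beta)n=1+\frac{n(n-2d+1)}{n-d},
\end{equation}
again with equality for Hadamard matrices. In particular, $\zeta\ge2$ and $\zeta\ge c\sqrt n$.

\subsection{The upper bound}

Proposition \ref{prop:stable} determines $\tr(A_kA_k^T)^{-1}$ up to a constant factor. To pass from the trace to the operator norm, we compare two values of $k$ with the help of the following lemma.

\begin{lemma}\label{lem:F}
On $[1,\infty)$, the function $xF(x)$ is nondecreasing and $\sqrt x\,F(x)$ is nonincreasing.
\end{lemma}

\begin{proof}
The first claim holds because $xF(x)=\tau(\zeta_x)$. For the second, let
\[
\phi(z)=\frac z{\tau(z)}=\Big(\sum_l\frac1{z+\mu_l}\Big)^{-1}.
\]
The Cauchy--Schwarz inequality gives $\phi'\ge1/n$, and the lower bound on $\tau$ gives $\phi(z)\le1+z/n$. Thus $z\phi'\ge\phi-1$, so $(\phi-1)/z$ is nondecreasing. At $z=\zeta_x$ we have $\phi>1$, $x=z(\phi-1)/\phi$ and $F(x)=1/(\phi-1)$. Therefore
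\[
xF(x)^2=\frac z{\phi-1}\cdot\frac1\phi,
\]
and both factors are nonincreasing in $z$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:upper}]
Let $x\ge L_0$ be an integer. Apply Proposition \ref{prop:stable} with $k=x-1$, $L=x$, $I=[n]$ and $s=0$. Since $\Lambda_m\ge x$ in every regular state, $N_\nu>0$ forces $\nu=n$. By \eqref{eq:ends} and Lemma \ref{lem:pi}(i), with probability at least $1-C\exp(-cx^{1/16})$ the matrix $\Gamma_x:=A_{x-1}A_{x-1}^T$ is invertible and
\begin{equation}\label{eq:trace}
\frac{F(x)}{12}\le\tr\Gamma_x^{-1}\le2F(x).
\end{equation}
Suppose that \eqref{eq:trace} holds both for $x$ and for $x'=48^2x$. By Lemma \ref{lem:F},
\[
\tr\big(\Gamma_x^{-1}-\Gamma_{x'}^{-1}\big)\ge\frac{F(x)}{12}-\frac{2F(x)}{48}=\frac{F(x)}{24}\ge\frac{F(1)}{24x}\ge\frac\zeta{48x}.
\]
On the other hand, $\Gamma_{x'}-\Gamma_x$ is positive semidefinite of rank at most $x'$, and so is $\Gamma_x^{-1}-\Gamma_{x'}^{-1}$. If $s_n(A_0)>0$, the latter matrix has norm at most $\|\Gamma_x^{-1}\|\le s_n(A_0)^{-2}$. Thus $s_n(A_0)^2\le48xx'/\zeta=48^3x^2/\zeta$.

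For large $t$, take $x=\lfloor t/400\rfloor$ to obtain \eqref{eq:upper}. The remaining values of $t$ are covered by increasing $C$.
\end{proof}

\subsection{The lower bound}

From now on $k=0$. Proposition \ref{prop:stable} then stops when $D_m$ becomes bounded, and the remaining steps need a different argument. We first show that their total error is still bounded.

\begin{lemma}\label{lem:total}
The sum $T=\sum_{m=0}^{n-1}\eta_m$ satisfies $\Prob(T>y)\le Ce^{-cy}$ for all $y\ge0$.
\end{lemma}

\begin{proof}
Fix a constant $L_1\ge L_0$ for which the conclusion of Proposition \ref{prop:stable} has probability at least $1/2$.

First start from a regular state at time $s<n$ with $D_s\le L_1$. Let $\Prob^*$ be the probability measure with density $N_n/N_s$ with respect to $\Prob_s$. Under $\Prob^*$ all later states are regular. Since the order of the rows is independent of $A$, \eqref{eq:delete} gives, for $m\ge s$,
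\[
\E^*D_m\le\frac1{N_s}\,\E_s\sum_{i\in S_m}N_m^{(i)}=\frac{n-m}{n-s}\,D_s .
\]
Hence $\E^*\sum_{s\le m<n}D_m/(n-m)\le L_1$. By Markov's inequality, the event $\mathcal E=\{\sum_{s\le m<n}\eta_m\le2L_1\}$ satisfies $\Prob^*(\mathcal E)\ge1/2$.

Next, $(1+Z)\log(1+Z)\le Z+Z^2$, and $\E_mZ^2\le CD_m/(n-m)$ by Proposition \ref{prop:onerow}. So the relative entropy of $\Prob^*$ with respect to $\Prob_s$ is
\[
\E^*\log\frac{N_n}{N_s}=\E^*\sum_{s\le m<n}\E_m\big[(1+Z)\log(1+Z)\big]\le CL_1 .
\]
Relative entropy does not increase when both measures are restricted to $\{\mathcal E,\mathcal E^c\}$. Therefore $\Prob^*(\mathcal E)\log(1/\Prob_s(\mathcal E))\le CL_1+\log2$, and so $\Prob_s(\mathcal E)\ge c$.

Now start from an arbitrary regular state at time $s$. Apply Proposition \ref{prop:stable} with $L=L_1$, and then, if $\nu<n$, apply the bound just proved at time $\nu$. We obtain
\[
\Prob_s\Big(\sum_{s\le m<n}\eta_m\le2L_1+1\Big)\ge c_2 .
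\]
This holds trivially in states that are not regular. Apply it at the successive times at which the partial sums of $T$ first exceed the multiples of $2L_1+2$. Since $\eta_m\le1$, we get $\Prob(T>l(2L_1+2))\le(1-c_2)^l$ for every integer $l\ge1$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:lower}]
We may assume that $n$ is large and $\varepsilon$ is small. Put $m_0=\lceil n/2\rceil$. Let $\nu$ be the stopping time of Proposition \ref{prop:stable} with $s=0$ and $L=n^{1/4}$. Below, $U_m$ corresponds to $I=[n]$.

\emph{Step 1: up to time $\nu$.} Apply Proposition \ref{prop:stable} to each singleton. With probability at least $1-Cn\exp(-cn^{1/64})$, we have $N_\nu>0$ and $u_{i,\nu}/u_{i,0}\in[1/2,2]$ for all $i$.

By Lemma \ref{lem:pi}(i) and \eqref{eq:zetamin}, $c\sqrt n\le D_0\le\zeta$. The set $S_{m_0}$ is uniform of size $\lfloor n/2\rfloor$, and $u_{i,0}\le1$. So $\sum_{i\in S_{m_0}}u_{i,0}$ has mean at least $D_0/3$ and variance at most $D_0$. It is therefore at least $D_0/4$ with probability at least $1-Cn^{-1/2}$.

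If both events occur, then $\nu>m_0$. Indeed, $\nu\le m_0$ would give $\Lambda_\nu\ge D_\nu\ge D_0/8>n^{1/4}$, contrary to the definition of $\nu$. Let $\mathcal G$ be the event that
\[
\nu>m_0,\qquad N_\nu>0,\qquad U_\nu\le2\zeta,
\]
and that the first $m_0$ revealed rows satisfy the conclusion of Lemma \ref{lem:kernel}. This event is determined at time $\nu$, and $\Prob(\mathcal G)\ge1-Cn^{-1/2}$.

\emph{Step 2: one step after time $\nu$.} Suppose that $\mathcal G$ occurs, $\nu\le m<n$ and $N_m>0$. By \eqref{eq:Z}, the range of $\bar K_j$ is orthogonal to the revealed rows. So Lemma \ref{lem:smallball} applies. Together with Proposition \ref{prop:onerow}(i), it gives, for each $j\in S_m$,
\begin{equation}\label{eq:tails}
\Prob(1+Z_j\le x)\le Cx^{1/4}\quad\text{for }x\ge n^{-2},\qquad\quad \Prob(|Z_j|>1/2)\le C\bar w_j^4 .
\end{equation}
Call the step \emph{degenerate} if $1+Z<n^{-2}$. Given $j$, the probability of this is at most the geometric mean of the two bounds in \eqref{eq:tails} with $x=n^{-2}$, which is $Cn^{-1/4}\bar w_j^2$. By \eqref{eq:xy},
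\begin{equation}\label{eq:degenerate}
\Prob_m(\text{the step is degenerate})\le Cn^{-1/4}\eta_m .
\end{equation}
Let $\theta=1/32$. Jensen's inequality gives $\E(1+\widetilde Z_j)^{4\theta}\le1$. The first bound in \eqref{eq:tails} gives $\E[(1+Z_j)^{-4\theta};\,1+Z_j\ge n^{-2}]\le C$. By H\"older's inequality with exponents $4,4,2$,
\[
\E\Big[\Big(\frac{1+\widetilde Z_j}{1+Z_j}\Big)^\theta;\ |Z_j|>\frac12,\ 1+Z_j\ge n^{-2}\Big]\le C\bar w_j^2 .
\]
On the event $|Z|\le1/2$ we use $x^\theta\le1-\theta+\theta x$ and Lemma \ref{lem:step}(i). Adding the two contributions and using \eqref{eq:xy}, we obtain
\begin{equation}\label{eq:super}
\E_m\big[(U_{m+1}/U_m)^\theta;\text{ the step is not degenerate}\big]\le1+C_3\eta_m .
\end{equation}

\emph{Step 3: conclusion.} By \eqref{eq:degenerate} and Lemma \ref{lem:total}, the probability that $\mathcal G$ occurs and some step after time $\nu$ is degenerate is at most $Cn^{-1/4}\E T\le Cn^{-1/4}$. By \eqref{eq:super}, on $\mathcal G$ the process
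\[
(U_m/U_\nu)^\theta\exp\Big(-C_3\sum_{\nu\le l<m}\eta_l\Big),\qquad m\ge\nu,
\]
set to zero after a degenerate step, is a supermartingale. If $N_n>0$, then $s_n(A_0)^{-2}\le U_n$ by \eqref{eq:ends}. Hence, for all $x\ge1$ and $y\ge0$,
\[
\Prob\big(s_n(A_0)\le(2x\zeta)^{-1/2}\big)\le Cn^{-1/4}+\Prob(T>y)+x^{-\theta}e^{C_3y}.
\]
Take $y=\theta\log x/(2C_3)$. By Lemma \ref{lem:total}, the right side is at most $C(n^{-1/4}+x^{-c})$. The choice $x=\sigma^2/(2\varepsilon^2)$ gives \eqref{eq:lower}.
\end{proof}

\section{Proofs of Corollary \ref{cor:extremal} and Proposition \ref{prop:super}}\label{sec:hadamard}

\begin{proof}[Proof of Corollary \ref{cor:extremal}]
In \eqref{eq:zetamin} we have $n-2d+1\le g\le3(n-2d+1)$ and $p_0/2\le\beta\le1$. Thus $\zeta\ge c(n-2d+\sqrt n)$ for every $\Xi$, and $\zeta\le C(n-2d+\sqrt n)$ for a Hadamard matrix. Now apply Theorem \ref{thm:main}.
\end{proof}

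For Proposition \ref{prop:super} we use three known results. Here $C$ is an absolute constant, and $G$ is an $n\times n$ matrix with independent standard Gaussian entries.
\begin{enumerate}[label=(\alph*)]
\item If $Y$ is an $n\times n$ matrix with independent rows $y_i$, then
\[
\E\|Y\|^2\le C\big(\|\E Y^TY\|+\log n\cdot\E\max_i\|y_i\|_2^2\big);
\]
see \cite{Tropp}.
\item Let $X$ be an $n\times n$ matrix with independent entries in $[-1,1]$, all of variance $v^2$. Then, with probability tending to $1$,
\[
|s_n(X)-s_n(\E X+vG)|\le Cn^{1/3}\log n .
\]
This is the spectrum universality theorem of Brailovskaya and van Handel \cite[Section 2.2.1]{BvH}, applied to the self-adjoint dilation of $X$.
\item For each fixed $l$, we have $\|(G/\sqrt n)^l\|\le l+2$ with probability tending to $1$. This is due to Bai and Yin \cite{BY}.
\end{enumerate}

\begin{proof}[Proof of Proposition \ref{prop:super}]
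Write $H=H_n$ and $p_n=d/n$. Independently for each row $i$, order the columns uniformly at random and draw an independent binomial variable $d_i$ with parameters $n$ and $p_n$. Let row $i$ of $Q_n$ have ones in the first $d$ columns of this order, and let row $i$ of $Q'$ have ones in the first $d_i$ columns. Then $Q'$ has independent Bernoulli entries with mean $p_n$.

Let $Y=(Q_n-Q')\circ H$. The rows of $Q_n-Q'$ are i.i.d.\ with exchangeable coordinates. Their second moment matrix therefore has the form $\alpha\Id+\alpha'\mathbf 1\mathbf 1^T$, where $\alpha+\alpha'=\E|d_1-d|/n\le n^{-1/2}$. It follows that
\[
\E Y^TY=n\alpha\Id+\alpha'H^TH=n(\alpha+\alpha')\Id\preceq\sqrt n\,\Id .
\]
Moreover, $\E\max_i\|y_i\|_2^2=\E\max_i|d_i-d|\le C\sqrt{n\log n}$. By (a), $\|Y\|/\sqrt n\to0$ in probability.

By (b), applied to $Q'\circ H$, it now suffices to prove the assertion for $p_nH+\sqrt{p_n(1-p_n)}\,G$. Multiplying by the orthogonal matrix $H^T/\sqrt n$, we see that its smallest singular value has the law of $p_n\sqrt n\,s_n(\Id-X)$, where
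\[
X=\lambda_n\frac G{\sqrt n},\qquad \lambda_n=\sqrt{\frac{1-p_n}{p_n}}\longrightarrow\lambda=\sqrt{\frac{1-p}{p}}<1 .
\]
Fix $l$ with $\lambda^l(l+2)<1/2$. By (c), with probability tending to $1$ we have $\|X^l\|\le1/2$ and $\|X^j\|\le l+2$ for all $j<l$. On this event,
\[
\|(\Id-X)^{-1}\|=\Big\|(\Id-X^l)^{-1}\sum_{j=0}^{l-1}X^j\Big\|\le2l(l+2),
\]
and this bound depends only on $p$.
\end{proof}

\end{document}
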